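\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{open}{Open question}
\newdefinition{definition}{Definition}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks[2]

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The size of short checksum codes for the reconstruction of permutations with the Hamming distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Levenshtein's sequence reconstruction problem, a codeword has to be recovered from $N$ distinct channel outputs, each with at most $r$ errors. For permutations with the Hamming distance, the number of outputs shared by two codewords depends on the cycle type of their quotient and not only on their distance. We ask how large a permutation code of length $n$ can be when $N$ is prescribed. We study this question for fixed $r\geqslant 2$ and $n\to\infty$ in the class of short checksum codes. In such a code, membership of $\pi$ is an arbitrary function of the sign of $\pi$ and of a sum $\sum_i f(i,\pi(i))$ in an abelian group of order at most $e^{n/\ln n}$. We prove that the largest such code has size $\Theta(n!/n^{2r-1})$ for one or two channels. For $N=\lceil n^{x}\rceil$ with a fixed non-integer $x$, its size is $\Theta(n!/n^{\kappa})$, where $\kappa=2r-4$ if $0<x<1$, $\kappa=2(r-\lceil x\rceil)-1$ if $1<x<r-2$, and $\kappa=0$ if $x>r-2$. For $r=2,3$ we find the order for every $N$. Moreover, a short checksum code of fixed minimum distance $d\geqslant 4$ has size $O(n!/n^{d-2})$, so the known algebraic constructions are optimal in this class up to a constant factor.
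\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

In the model introduced by V.~Levenshtein~\cite{L1}, one codeword is sent through $N$ channels, each channel makes at most $r$ errors, and the outputs are pairwise different. Decoding is always possible exactly when any two metric balls of radius $r$ centered at different codewords have fewer than $N$ common points. For the symmetric group $\Sym_n$ with the Hamming distance, this leads to the numbers
\begin{equation}
N(n,d,r)=\max_{\pi,\tau\in\Sym_n,\ d(\pi,\tau)\geqslant d}|B_r(\pi)\cap B_r(\tau)|.\label{eq1}
\end{equation}
X.~Wang and E.~V.~Konstantinova~\cite{WK} determined $N(n,2r,r)$ and gave a lower bound on $N(n,2r-1,r)$. The value $N(n,2,r)$ was found in~\cite{WFK} for $r\leqslant 4$ and in~\cite{A} for $r=5,6,7$.

A special feature of this metric, shown in~\cite{WK}, is that the size of the intersection is not determined by the distance between the centers. If $\pi^{-1}\tau$ is a product of $r$ disjoint transpositions and $r$ is even, then the two balls have $\binom{r}{r/2}$ common points. If $\pi^{-1}\tau$ is a cycle of length $2r$, then they are disjoint. In both cases the distance is $2r$. Thus a permutation code does not need distance $2r+1$ to correct $r$ errors, and a code of distance $d$ may need far fewer channels than~(\ref{eq1}) suggests. This raises the following question. \emph{How large can a permutation code be for a given number of channels, and does one get larger codes by controlling cycle types than by controlling the minimum distance?}

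Codes designed for a given number of channels have been studied for strings, for example with single edits~\cite{CKNY} and with bursts of substitutions~\cite{YSXGS}. We are not aware of such a study for permutations with Hamming errors, where even one channel is not understood. For fixed $d\geqslant 4$, the largest codes of distance $d$ known to us have size of order $n!/n^{d-2}$. They are due to L.~Jin~\cite{Jin}, with another proof in~\cite{WZYG} and refinements in~\cite{MN}. This gives $r$-error-correcting codes of size $\Omega(n!/n^{2r-1})$, while the sphere-packing bound is only $O(n!/n^{r})$.

These codes are obtained by fixing the value of a checksum $\sum_i f(i,\pi(i))$ in an abelian group of order $O(n^{d-2})$. In this paper we consider a much wider class, the \emph{short checksum codes}. The group may be any abelian group of order at most $e^{n/\ln n}$, the function $f$ is arbitrary, the sign of $\pi$ may be used as well, and any set of values may be accepted. For comparison, with groups of order $e^{n\ln n}$ one would obtain all permutation codes.

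Let $P(n,r,N)$ be the largest size of a short checksum code that can be reconstructed from $N$ channels. For fixed $r\geqslant 2$ we prove that $P(n,r,N)=\Theta(n!/n^{\kappa})$, where
\begin{equation}
\kappa=
\begin{cases}
2r-1, & \text{if } N\leqslant 2;\\
2r-4, & \text{if } c_2\leqslant N\leqslant c_1n;\\
2(r-j)-3, & \text{if } c_2n^{j}\leqslant N\leqslant c_1n^{j+1},\ \ j=1,\ldots,r-3;\\
0, & \text{if } N\geqslant c_2n^{r-2},
\end{cases}
\label{eq2}
\end{equation}
and $c_1,c_2>0$ depend only on $r$. In all these ranges a code chosen for its minimum distance has the optimal order, so within this class cycle types give at most a constant factor. The steps in~(\ref{eq2}) are uneven: a large constant number of channels gains a factor $n^3$ over one channel, the next power of $n$ gains only $n$, and the later ones gain $n^2$ each until a last step of $n^3$. For $r\geqslant 4$ we do not locate the transitions inside the windows $N=\Theta(n^j)$, and we prove no new upper bound for unrestricted codes.

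The upper bounds follow from a theorem saying that dense checksum codes cannot avoid certain cycle types. Its proof counts closed walks in a bipartite graph whose edges carry group elements. Labelings of $K_{n,n}$ with a nonzero sum on every simple cycle, and their relation to the Cayley graph of $\Sym_n$ generated by all cycles, were studied by D.~Kane, S.~Lovett and S.~Rao~\cite{KLR}. There all cycle lengths are forbidden and the bounds are exponential in $n$. Our way of bounding degenerate closed walks by shorter closed walks is a weighted spectral version of the method of O.~Janzer~\cite{Jan}. The use of a nonnegative positive definite function supported on differences of codewords goes back to P.~Delsarte~\cite{Del}.

The paper has the following structure. Section~\ref{sec2} contains notation and two known inequalities. In Section~\ref{sec3} we define checksum codes and estimate intersections of balls. Section~\ref{sec4} contains the key technical lemmas, from which the upper bound is derived in Section~\ref{sec5}. In Section~\ref{sec6} we prove~(\ref{eq2}) and treat all values of $N$ for $r=2,3$. Section~\ref{sec7} lists what remains open.

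\section{Preliminaries}
\label{sec2}

We write $[n]=\{1,\ldots,n\}$, denote the identity permutation by $I_n$, and put $(\pi\tau)(i)=\pi(\tau(i))$. The Hamming distance is $d(\pi,\tau)=|\{i\in[n]\mid\pi(i)\neq\tau(i)\}|$, and $B_r(\pi)$ is the ball of radius $r$ centered at $\pi$. The \emph{density} of a set $C\subset\Sym_n$ is $|C|/n!$. We write $D_m$ for the number of derangements of $m$ points, so $D_0=1$, $D_1=0$ and $D_m\geqslant 1$ for $m\geqslant 2$.

We say that $\pi$ and $\tau$ \emph{differ by} $[\ell^m]$ if $\pi^{-1}\tau$ is a product of $m$ disjoint cycles of length $\ell$. The number $|B_r(\pi)\cap B_r(\tau)|$ depends only on the cycle type of $\pi^{-1}\tau$~\cite[Lemma~7]{WK}. A code $C$ is \emph{reconstructible from $N$ channels} if $|B_r(\pi)\cap B_r(\tau)|<N$ for all distinct $\pi,\tau\in C$.

For a complex matrix $M$, we denote by $\|M\|$ its operator norm, by $\|M\|_F$ its Frobenius norm, and by $M[U,V]$ its submatrix with rows in $U$ and columns in $V$. The group of characters of a finite abelian group $G$ is $\widehat G$. Implied constants depend only on the fixed parameter $r$, $k$ or $d$.

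We use the following inequality of E.~Carlen, E.~H.~Lieb and M.~Loss.

\begin{lemma}\cite[Theorem~1.1]{CLL}
\label{lm1}
Let $g_1,\ldots,g_m$ be nonnegative functions on $[m]$ and let $\pi$ be uniform in $\Sym_m$. Then
$$\Ex\prod_{i=1}^m g_i(\pi(i))\leqslant\prod_{i=1}^m\Big(\frac1m\sum_{a=1}^m g_i(a)^2\Big)^{1/2}.$$
\end{lemma}

We also need the bounded differences inequality.

\begin{lemma}\cite{McD}
\label{lm2}
Let $Q$ be a real function of $m$ independent random variables that changes by at most $b$ when one variable is changed. Then $\Pr(Q\leqslant\Ex Q-t)\leqslant\exp(-2t^2/(mb^2))$ for $t>0$.
\end{lemma}

\section{Checksum codes and intersections of metric balls}
\label{sec3}

\begin{definition}
Let $G$ be a finite abelian group. A \emph{checksum} over $G$ is a map
$$h(\pi)=\sum_{i=1}^n f(i,\pi(i)),\qquad\text{where } f:[n]\times[n]\to G.$$
A set $C\subset\Sym_n$ is a \emph{checksum code} over $G$ if
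$$C=\{\pi\in\Sym_n\mid (h(\pi),\operatorname{sgn}\pi)\in T\}$$
for some checksum $h$ and some set $T\subset G\times\{\pm1\}$. The code is \emph{short} if $G$ can be chosen with $\ln|G|\leqslant n/\ln n$.
\end{definition}

For $\chi\in\widehat G$, let $M_\chi$ be the matrix with entries $M_\chi(i,a)=\chi(f(i,a))$. The next lemma is the known construction; we include its proof to show that it gives a short checksum code.

\begin{lemma}\cite{Jin,MN,WZYG}
\label{lm3}
For fixed $d\geqslant 3$ and large $n$, there is a short checksum code of minimum distance at least $d$ and size at least $n!/(2n)^{d-2}$.
\end{lemma}
\begin{proof}
Take a prime $p$ with $n<p\leqslant 2n$ and put $f(i,a)=(ai,ai^2,\ldots,ai^{d-2})\in\mathbb F_p^{d-2}$. If $h(\pi)=h(\tau)$ then $\sum_i i^t(\pi(i)-\tau(i))=0$ in $\mathbb F_p$ for $0\leqslant t\leqslant d-2$. Any $d-1$ columns of the Vandermonde matrix of this system are independent, so $\pi=\tau$ or $d(\pi,\tau)\geqslant d$. It remains to take the most frequent value of $h$.
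\end{proof}

We need only the following rough information on intersections of balls. Sharper results on $N(n,2,r)$ are given in~\cite{WFK}.

\begin{lemma}
\label{lm4}
For fixed $r\geqslant 2$ and $1\leqslant k<r$, we have:
\begin{align*}
N(n,2r+1,r)&=0, & N(n,2k+1,r)&=O(n^{r-k-1}),\\
N(n,2r-2,r)&=O(1), & N(n,2,r)&=O(n^{r-2}).
\end{align*}
\end{lemma}
\begin{proof}
Let $S$ be the set of points moved by $\pi$, and let $\sigma\in B_r(I_n)\cap B_r(\pi)$ move exactly $t$ points outside $S$. Each of these points contributes two to $d(\sigma,I_n)+d(\sigma,\pi)$, and each point of $S$ contributes at least one. Hence
\begin{equation}
|S|+2t\leqslant 2r.\label{eq3}
\end{equation}
There are $O(n^t)$ such permutations $\sigma$ for a given $t$, which proves the first line.

If equality holds in~(\ref{eq3}), then $\sigma(i)\in\{i,\pi(i)\}$ for all $i\in S$. Thus $\sigma(S)=S$ and $t\neq 1$. It follows that $t=0$ whenever $|S|\geqslant 2r-2$, which gives the third estimate. If $|S|=2$ then equality is impossible: $\sigma$ would coincide on $S$ with one of $I_n,\pi$, and its distance from the other would be $t+2=r+1$. So $t\leqslant r-2$ for every $\pi\neq I_n$.
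\end{proof}

\begin{lemma}
\label{lm5}
Let $2\leqslant k\leqslant r$ and $n\geqslant 2r$. Then
$$|B_r(\pi)\cap B_r(\tau)|\geqslant
\begin{cases}
(2k-1)\binom{n-2k+1}{r-k}, & \text{if $\pi,\tau$ differ by $[(2k-1)^1]$};\\[1mm]
2D_{r-k}\binom{n-2k}{r-k}, & \text{if $\pi,\tau$ differ by $[k^2]$}.
\end{cases}$$
\end{lemma}
\begin{proof}
We may take $\tau=I_n$. In the first case, choose $k$ consecutive points $y_1,\ldots,y_k$ of the cycle $\pi$ and fixed points $x_1<\cdots<x_{r-k}$ of $\pi$. The cycle $(y_1\ldots y_k\,x_1\ldots x_{r-k})$ moves $r$ points and agrees with $\pi$ at $y_1,\ldots,y_{k-1}$, so its distance from $\pi$ is at most $k+(r-k)$. In the second case, multiply one of the two cycles of $\pi$ by a derangement of $r-k$ fixed points of $\pi$.
\end{proof}

\section{The key technical lemmas}
\label{sec4}

We shall split the positions into two halves. The first half provides a distribution on characters which gives large weight to those $\chi$ with large $\|M_\chi\|$ (Lemma~\ref{lm7}). In the second half we can prescribe a few entries of a codeword without changing its checksum (Lemma~\ref{lm8}). If a cycle type is absent from the code, this forces the same weight to be small (Lemma~\ref{lm9}).

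We begin with two consequences of Lemma~\ref{lm1}. The proof of the second uses the entropy form of that inequality, a possibility pointed out in~\cite{CLL}.

\begin{lemma}
\label{lm6}
Let $\Phi\subset\Sym_m$ have density $\nu>0$.
\begin{enumerate}
\item There are at most $2m\ln(1/\nu)$ pairs $(i,a)$ such that $\pi(i)\neq a$ for all $\pi\in\Phi$.
\item Let $1\leqslant s<m$, and let $\alpha$ be a uniform injection from a uniform $s$-subset of $[m]$ into $[m]$. If $\nu(\alpha)$ is the proportion of extensions of $\alpha$ that lie in $\Phi$, then
$$\Ex\sqrt{\nu(\alpha)}\geqslant\nu^{\frac12+\frac{s}{m-s}}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $u_i$ be the number of such pairs with first entry $i$, and let $g_i$ be the indicator of $\{\pi(i)\mid\pi\in\Phi\}$. By Lemma~\ref{lm1},
$$\nu\leqslant\prod_i(1-u_i/m)^{1/2}\leqslant\exp\Big(-\frac1{2m}\sum_iu_i\Big).$$

2. Let $\pi$ be uniform in $\Phi$. Reveal its entries in a uniformly random order, and let $\nu_j$ be the value of $\nu(\cdot)$ at the first $j$ revealed entries. The function $q_i(a)=\nu(i\mapsto a)/\nu$ has average one over $a\in[m]$. Lemma~\ref{lm1} with $g_i=\sqrt{q_i}$ gives $\nu\,\Ex\prod_i\sqrt{q_i(\pi(i))}\leqslant 1$. By Jensen's inequality, $\sum_i\Ex\ln q_i(\pi(i))\leqslant-2\ln\nu$, that is,
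$$\Ex\ln\nu_1\leqslant(1-2/m)\ln\nu.$$
Given the first $j$ entries, the rest of $\pi$ is uniform in a set of density $\nu_j$ in a copy of $\Sym_{m-j}$. We apply the last inequality to this set and iterate. Since $\ln\nu\leqslant 0$, we get:
$$\Ex\ln\nu_s\leqslant\prod_{j=0}^{s-1}\Big(1-\frac{2}{m-j}\Big)\ln\nu\leqslant\Big(1-\frac{2s}{m-s}\Big)\ln\nu.$$
The probability that the first $s$ revealed entries form a given injection $\alpha$ is $\nu(\alpha)/\nu$ times its uniform probability. Therefore,
$$\Ex\sqrt{\nu(\alpha)}=\nu\,\Ex\,\nu_s^{-1/2}\geqslant\nu\exp\Big(-\frac12\Ex\ln\nu_s\Big)\geqslant\nu^{\frac12+\frac{s}{m-s}},$$
as required.
\end{proof}

For a probability distribution $\omega$ on $\widehat G$, we put
$$\varphi_\omega(g)=\sum_{\chi\in\widehat G}\omega(\chi)\chi(g),\qquad g\in G.$$

\begin{lemma}
\label{lm7}
Let $h$ be a checksum on $\Sym_m$ over $G$, let $Y\subset G$, and let $h^{-1}(Y)$ have density $\mu>0$. Let $s$ be a positive integer with $2s^2\leqslant m$. Then there is a probability distribution $\omega$ on $\widehat G$ such that $\varphi_\omega$ is nonnegative, vanishes outside $Y-Y$, and
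$$\omega\{\chi\mid\|M_\chi\|>m/2\}\geqslant\mu\Big(\frac{\mu}{|G|}\Big)^{\frac{2s}{m-s}}-2\binom{s+3}{3}4^{-s}.$$
\end{lemma}
\begin{proof}
Let $\nu(y)$ be the density of $h^{-1}(y)$. Put $F(y)=\sqrt{\nu(y)/\mu}$ for $y\in Y$ and $F(y)=0$ otherwise, so that $\sum_yF(y)^2=1$. Let
$$\widehat F(\chi)=\sum_yF(y)\overline{\chi(y)},\qquad\omega(\chi)=|\widehat F(\chi)|^2/|G|.$$
By Parseval's identity, $\omega$ is a probability distribution and $\varphi_\omega(g)=\sum_yF(y)F(y+g)$. This function is nonnegative and vanishes outside $Y-Y$.

We define the checksum of a partial injection by summing $f$ over its entries. Let $U,V$ be independent uniform $s$-subsets of $[m]$, and let $\alpha:U\to V$ be a uniform bijection. Let $\nu_{UV}$ be the distribution of the checksum of a uniform bijection $[m]\setminus U\to[m]\setminus V$. Consider
$$S=\sum_yF(y)\,\Ex\sqrt{\nu_{UV}(y-h(\alpha))}.$$
Here $\nu_{UV}(y-h(\alpha))$ is the proportion of extensions of $\alpha$ lying in $h^{-1}(y)$. With $\varepsilon=s/(m-s)$, Lemma~\ref{lm6} and convexity give:
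\begin{equation}
S\geqslant\mu^{-1/2}\sum_{y\in Y}\nu(y)^{1+\varepsilon}\geqslant\mu^{1/2}(\mu/|G|)^{\varepsilon}.\label{eq4}
\end{equation}

For fixed $U,V$, let $F_{UV}(z)$ be the average of $F(z+h(\alpha))$ over $\alpha$. Then $S=\Ex\sum_z\sqrt{\nu_{UV}(z)}\,F_{UV}(z)$. The Fourier transform of $F_{UV}$ is $\widehat F(\chi)\operatorname{per}M_\chi[U,V]/s!$, where $\operatorname{per}$ is the permanent. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}
S^2\leqslant\sum_\chi\omega(\chi)\eta(\chi),\qquad\text{where }\ \eta(\chi)=\Ex\left|\frac{\operatorname{per}M_\chi[U,V]}{s!}\right|^2\leqslant 1.\label{eq5}
\end{equation}

Now let $M=M_\chi$ satisfy $\|M\|\leqslant m/2$. Since $\tr M^*M=m^2$, we have $\tr(M^*M)^\ell\leqslant 4(m/2)^{2\ell}$ for all $\ell\geqslant 1$. Summing over all tuples $(i_t),(a_t)\in[m]^s$ and expanding the square, we get:
\begin{align*}
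\sum_{(i_t),(a_t)}\Big|\frac1{s!}\sum_{\tau\in\Sym_s}\prod_{t=1}^sM(i_t,a_{\tau(t)})\Big|^2
&=\frac1{s!}\sum_{\tau\in\Sym_s}\ \prod_{z\text{ a cycle of }\tau}\tr(M^*M)^{|z|}\\
&\leqslant\Big(\frac m2\Big)^{2s}\frac{4\cdot5\cdots(s+3)}{s!}=\Big(\frac m2\Big)^{2s}\binom{s+3}{3}.
\end{align*}
Here fixed points count as cycles, and we used that the generating function of $\Sym_s$ by the number of cycles is $x(x+1)\cdots(x+s-1)$. There are at least $m^{2s}(1-s^2/m)\geqslant m^{2s}/2$ pairs of tuples without repetitions, and $\eta(\chi)$ is the average of the summand over these pairs. Hence $\eta(\chi)\leqslant 2\binom{s+3}{3}4^{-s}$. Together with~(\ref{eq4}) and~(\ref{eq5}), this proves the lemma.
\end{proof}

By \emph{renaming the symbols} by $\sigma\in\Sym_n$ we mean replacing each codeword $\pi$ with $\sigma^{-1}\pi$ and $f(i,a)$ with $f(i,\sigma(a))$. The result is a checksum code over the same group with the same quotients $\pi^{-1}\tau$.

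\begin{lemma}
\label{lm8}
For any $k\geqslant 2$ there is $c>0$ such that the following holds for large $n$. Let $\ln|G|\leqslant cn$, and let $C\subset\Sym_n$ be a checksum code over $G$ of density $\mu\geqslant n^{-2k}$ whose codewords have the same sign. Then, after renaming the symbols, $I_n\in C$, and there are sets $R\subset[n]$ with $|R|=\lfloor n/2\rfloor$ and $E\subset\{(i,j)\in R\times R\mid i\neq j\}$ with the following properties.
\begin{enumerate}
\item[(a)] The proportion of codewords among the permutations fixing $R$ pointwise is at least $\mu/4$.
\item[(b)] If $t\leqslant 2k$ and the pairs $(i_1,j_1),\ldots,(i_t,j_t)\in E$ have $2t$ distinct entries, then there is an even permutation $\rho$, moving only points of $R$, such that $h(\rho)=h(I_n)$ and $\rho(i_u)=j_u$ for $1\leqslant u\leqslant t$.
\item[(c)] Let $A_\chi$ be the $R\times R$ matrix equal to $M_\chi$ on $E$ and to zero elsewhere. If $\|M_\chi\|\geqslant n/4$, then $\|A_\chi\|\geqslant n/128$.
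\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=2k$ and $c=2^{-29}q^{-2q-1}$. Choose $\sigma\in C$ and a set $R$ of size $\lfloor n/2\rfloor$ uniformly and independently. We impose three conditions on $(\sigma,R)$, each of which fails with probability at most $1/4$.

\smallskip
1. The first condition is that codewords form a proportion at least $\mu/4$ of the permutations agreeing with $\sigma$ on $R$. For fixed $R$, partition $\Sym_n$ according to the restriction to $R$. The classes in which the proportion is smaller contain at most $\mu n!/4=|C|/4$ codewords in total.

\smallskip
2. For $X\subset R$, let $\Phi(\sigma,X)$ be the set of permutations that agree with $\sigma$ outside $X$ and have the same checksum and sign as $\sigma$. We say that $X$ \emph{misses} $(i,j)$ if $i,j\in X$ and no $\pi\in\Phi(\sigma,X)$ has $\pi(i)=\sigma(j)$. For fixed $X$, sets of this form partition $\Sym_n$ into at most $2|G|\,n!/|X|!$ classes. Hence
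$$\frac1{|C|}\sum_{\sigma\in C}\frac{|X|!}{|\Phi(\sigma,X)|}\leqslant\frac{2|G|}{\mu}.$$
We apply the first part of Lemma~\ref{lm6} to $\sigma^{-1}\Phi(\sigma,X)$, viewed as a set of permutations of $X$. By Jensen's inequality, the average over $\sigma\in C$ of the number of pairs missed by $X$ is at most $n\ln(2|G|/\mu)\leqslant 2cn^2$.

Now let $X$ contain each point of $R$ independently with probability $1/q$. The second condition is that, given $(\sigma,R)$, the expected number of pairs missed by $X$ is at most $8cn^2$. By Markov's inequality it fails with probability at most $1/4$.

\smallskip
3. Fix $\chi$ with $\|M_\chi\|\geqslant n/4$ and write $M=M_\chi$. For $U,V\subset[n]$, put
\begin{align*}
Q_\chi(U,V)&=\tr\big(M[U,V]M[U,V]^*\big)^2\\
&=\sum_{i,i'\in U}\ \sum_{a,a'\in V}M(i,a)\overline{M(i',a)}M(i',a')\overline{M(i,a')}.
\end{align*}
Then $Q_\chi([n],[n])\geqslant\|M\|^4\geqslant 2^{-8}n^4$. Let $U,V$ be independent uniform subsets of $[n]$. A term with $i\neq i'$ and $a\neq a'$ is present with probability $1/16$. Every other term equals one and is present with a larger probability. So $\Ex Q_\chi(U,V)\geqslant 2^{-12}n^4$. Adding or removing one element of $U$ or $V$ changes $Q_\chi$ by at most $2n^3$, and Lemma~\ref{lm2} gives:
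$$\Pr\big(Q_\chi(U,V)<2^{-14}n^4\big)\leqslant\exp(-2^{-28}n).$$
The event $|U|=|V|=\lfloor n/2\rfloor$ has probability at least $(n+1)^{-2}$. Conditioned on it, $(U,V)$ is distributed as $(R,\sigma(R))$ with $\sigma$ uniform in $\Sym_n$. Conditioning further on $\sigma\in C$ multiplies probabilities by at most $1/\mu$.

The third condition is that $Q_\chi(R,\sigma(R))\geqslant 2^{-14}n^4$ for all $\chi$ with $\|M_\chi\|\geqslant n/4$. It fails with probability at most $|G|(n+1)^2n^{2k}\exp(-2^{-28}n)<1/4$.

\smallskip
Fix $(\sigma,R)$ satisfying the three conditions and rename the symbols so that $\sigma=I_n$. Then (a) holds. Let $E$ consist of the pairs of distinct points of $R$ that are missed by the random set $X$ with probability less than $q^{-2q-1}$. By the second condition,
$$|(R\times R)\setminus E|\leqslant n+8cq^{2q+1}n^2\leqslant 2^{-14}n^2,$$
so $\|M_\chi[R,R]-A_\chi\|_F\leqslant n/128$. If $\|M_\chi\|\geqslant n/4$, then the third condition gives
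$$\|M_\chi[R,R]\|^2\geqslant\frac{Q_\chi(R,R)}{\|M_\chi[R,R]\|_F^2}\geqslant 2^{-12}n^2.$$
Hence $\|A_\chi\|\geqslant n/64-n/128$, which is (c).

To prove (b), color the points of $R$ uniformly and independently with $q$ colors. Each color class $X_u$ is distributed as $X$. With probability $q^{-2t}\geqslant q^{-2q}$ we have $i_u,j_u\in X_u$ for all $u\leqslant t$. The probability that $X_u$ misses $(i_u,j_u)$ for some $u\leqslant t$ is less than $q^{-2q}$. So for some coloring there are $\rho_u\in\Phi(I_n,X_u)$ with $\rho_u(i_u)=j_u$ for all $u\leqslant t$. These permutations are even and move disjoint sets of points. Their product $\rho$ therefore satisfies $\rho(i_u)=j_u$ and
$$h(\rho)-h(I_n)=\sum_{u=1}^t\big(h(\rho_u)-h(I_n)\big)=0,$$
which completes the proof.
\end{proof}

Let $R$, $E$ and $A_\chi$ be as in Lemma~\ref{lm8}. Let $\Gamma$ be the bipartite graph on two copies of $R$, called positions and symbols, in which position $i$ is adjacent to symbol $j$ if $(i,j)\in E$. The \emph{label} of a vertex is the corresponding element of $R$. Thus $\Gamma$ has at most $n$ vertices, each label is used twice, and adjacent vertices have different labels.

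A step from position $i$ to symbol $j$ has value $f(i,j)$, and the opposite step has value $-f(i,j)$. The value $v(\gamma)$ of a walk $\gamma$ is the sum of the values of its steps. Closed walks have a specified start and direction. A closed walk of length $2\ell$ is \emph{proper} if it visits $2\ell$ different labels.

\begin{lemma}
\label{lm9}
Let $\omega$ be a probability distribution on $\widehat G$ with $\varphi=\varphi_\omega\geqslant 0$, and put $\theta=\omega\{\chi\mid\|A_\chi\|\geqslant n/128\}$.
\begin{enumerate}
\item If $\varphi(v(\gamma))=0$ for every proper closed walk $\gamma$ of length $4k-2$, then $\theta=O(n^{2-2k})$.
\item If, in addition, $\varphi(v(\gamma)+v(\gamma'))=0$ for any two proper closed walks $\gamma,\gamma'$ of length $2k$ with no common label, then $\theta=O(n^{1-2k})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the Hermitian matrix
$$L=L_\chi=\begin{pmatrix}0&A_\chi\\A_\chi^*&0\end{pmatrix},$$
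for which $\|L\|=\|A_\chi\|$. The entry $L^t(u,u')$ is the sum of $\chi(v(\gamma))$ over the walks $\gamma$ of length $t$ from $u$ to $u'$. Hence
$$W_\ell:=\sum_\chi\omega(\chi)\tr L_\chi^{2\ell}=\sum_\gamma\varphi(v(\gamma)),$$
where $\gamma$ runs over all closed walks of length $2\ell$.

Let $x_i$ be an orthonormal eigenbasis of $L$ with eigenvalues $\lambda_i$, and put $b_u(t)=\sum_i|\lambda_i|^t|x_i(u)|^2$. Then $b_u(t)=L^t(u,u)$ for even $t$. In particular, $b_u(2)$ is the degree of $u$ and is at most $n$. The Cauchy--Schwarz and H\"older inequalities give, for integers $t,t'\geqslant 2$:
\begin{align}
|L^t(u,u')|^2&\leqslant b_u(t)\,b_{u'}(t),\label{eq6}\\
b_u(t)\,b_u(t')&\leqslant b_u(2)\,b_u(t+t'-2)\leqslant n\,b_u(t+t'-2).\label{eq7}
\end{align}

1. Let $\ell=2k-1$. Only walks with a repeated label contribute to $W_\ell$. Fix the two places of such a repetition. They cut the walk into parts of lengths $t$ and $2\ell-t$, both at least two. For a vertex $u$, let $u'=u$ if $t$ is even, and let $u'$ be the other vertex with the same label if $t$ is odd. The walks with equal labels at these two places contribute
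$$\sum_\chi\omega(\chi)\sum_uL_\chi^t(u,u')L_\chi^{2\ell-t}(u',u).$$
By~(\ref{eq6}) and~(\ref{eq7}), the absolute value of the inner sum is at most
$$n\sum_u\sqrt{b_u(2\ell-2)\,b_{u'}(2\ell-2)}\leqslant n\tr L_\chi^{2\ell-2}.$$
Since $\varphi\geqslant 0$, we may add these bounds over all pairs of places. Using H\"older's inequality once more, we get:
$$W_\ell\leqslant 2\ell^2n\,W_{\ell-1}\leqslant 2\ell^2n\cdot n^{1/\ell}\,W_\ell^{1-1/\ell}.$$
Thus $W_\ell\leqslant(2\ell^2)^\ell n^{\ell+1}$, that is,
\begin{equation}
W_{2k-1}=O(n^{2k}).\label{eq8}
\end{equation}
Since $W_{2k-1}\geqslant\theta(n/128)^{4k-2}$, the first statement follows.

2. Let $Z_\chi$ be the sum of $\chi(v(\gamma))$ over the proper closed walks of length $2k$. It is real, because reversing a walk changes the sign of its value. There are $O(n^{2k-1})$ other closed walks of this length, so $Z_\chi=\tr L_\chi^{2k}+O(n^{2k-1})$. For large $n$ we obtain:
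$$\frac\theta4\Big(\frac n{128}\Big)^{4k}\leqslant\sum_\chi\omega(\chi)Z_\chi^2=\sum_{\gamma,\gamma'\text{ proper}}\varphi(v(\gamma)+v(\gamma')).$$
Only pairs with a common label contribute to the right-hand side. Since $\varphi\geqslant 0$, we may bound it by the sum over all pairs of closed walks of length $2k$ with a common label, proper or not. There are $4k^2$ choices for the places of this label in the two walks. Writing $u\sim u'$ for vertices with equal labels, we see that the sum is at most
\begin{align*}
4k^2\sum_\chi\omega(\chi)\sum_{u\sim u'}b_u(2k)\,b_{u'}(2k)&\leqslant 8k^2\sum_\chi\omega(\chi)\sum_ub_u(2k)^2\\
&\leqslant 8k^2n\,W_{2k-1}=O(n^{2k+1}),
\end{align*}
by~(\ref{eq7}) and~(\ref{eq8}). This gives $\theta=O(n^{1-2k})$.
\end{proof}

\section{The upper bound on the size of checksum codes}
\label{sec5}

\begin{theorem}
\label{thm1}
For any $k\geqslant 2$ there is a constant $K$ with the following property. Let $C\subset\Sym_n$ be a checksum code over $G$, and put $\beta=(\ln|G|)/n$.
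\begin{enumerate}
\item If no two codewords differ by $[(2k-1)^1]$, then $|C|\leqslant K\,n!\,n^{2-2k+K\beta}$.
\item If, in addition, no two codewords differ by $[k^2]$, then $|C|\leqslant K\,n!\,n^{1-2k+K\beta}$.
\end{enumerate}
For short codes these bounds are $O(n!/n^{2k-2})$ and $O(n!/n^{2k-1})$, respectively.
\end{theorem}
\begin{proof}
Let $c$ be given by Lemma~\ref{lm8}. By taking $K$ large we may assume that $n$ is large and $\beta\leqslant c$, since otherwise the bounds exceed $n!$. At the cost of a factor two, we keep only the codewords of one sign. We may also assume that the density $\mu$ of $C$ is at least $n^{-2k}$. Now we apply Lemma~\ref{lm8}. Since $I_n\in C$, all codewords are even.

Let $\overline R=[n]\setminus R$ and $m=|\overline R|=\lceil n/2\rceil$. We identify the permutations fixing $R$ pointwise with the permutations of $\overline R$. On them we have the checksum $h'(\pi)=\sum_{i\in\overline R}f(i,\pi(i))$, which differs from $h$ by a constant. Let $Y$ be the set of values of $h'$ on the codewords fixing $R$ pointwise. By property (a), the preimage of $Y$ under $h'$ has density at least $\mu/4$.

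Let $\omega$ be given by Lemma~\ref{lm7} for $h'$, $Y$ and $s=\lceil 2k\ln n\rceil$, and let $\theta$ be as in Lemma~\ref{lm9}. If $\|M_\chi[\overline R,\overline R]\|>m/2$ then $\|M_\chi\|\geqslant n/4$, and so $\|A_\chi\|\geqslant n/128$ by property (c). For large $n$ we have:
$$\frac{2s}{m-s}\leqslant\frac{9k\ln n}{n},\qquad\Big(\frac\mu4\Big)^{\frac{9k\ln n}{n}}\geqslant\frac12,\qquad 2\binom{s+3}{3}4^{-s}\leqslant n^{-2k}.$$
Hence Lemma~\ref{lm7} gives $\theta\geqslant\frac18\mu\,n^{-9k\beta}-n^{-2k}$, that is,
\begin{equation}
\mu\leqslant 8n^{9k\beta}\big(\theta+n^{-2k}\big).\label{eq9}
\end{equation}
It remains to check the hypotheses of Lemma~\ref{lm9}. Since $\varphi_\omega$ vanishes outside $Y-Y$, it is enough to show that the values in question do not lie in $Y-Y$.

1. Let $\gamma$ be a proper closed walk of length $2\ell$, where $\ell=2k-1$. After a cyclic shift it has the form $j_1,i_1,j_2,i_2,\ldots,j_\ell,i_\ell,j_1$, where the $i_u$ are positions and the $j_u$ are symbols. With $j_{\ell+1}=j_1$, its value is
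$$v(\gamma)=\sum_{u=1}^{\ell}\big(f(i_u,j_{u+1})-f(i_u,j_u)\big).$$
Let $\rho$ be given by property (b) for the pairs $(i_u,j_u)$, and let $\zeta=(i_1\,i_2\ldots i_\ell)$. Then $\zeta$ is even and $h(\rho\zeta)=h(\rho)+v(\gamma)$.

Suppose that $v(\gamma)\in Y-Y$. Then $v(\gamma)=h(\pi')-h(\pi)$ for some codewords $\pi,\pi'$ fixing $R$ pointwise. Since $\rho$ and $\zeta$ move only points of $R$, we have:
$$h(\pi\rho)=h(\pi),\qquad h(\pi\rho\zeta)=h(\pi)+v(\gamma)=h(\pi').$$
The permutations $\pi\rho$ and $\pi\rho\zeta$ are even, so both are codewords. They differ by $[(2k-1)^1]$, a contradiction. Lemma~\ref{lm9} and~(\ref{eq9}) now give the first bound.

2. Let $\gamma,\gamma'$ be proper closed walks of length $2k$ with no common label. Together they give $2k$ pairs $(i_u,j_u)\in E$ with distinct entries. Let $\rho$ be given by property (b) for all these pairs, and let $\zeta$ be the product of the two corresponding cycles of length $k$. Again $\zeta$ is even, and $h(\rho\zeta)=h(\rho)+v(\gamma)+v(\gamma')$. If $v(\gamma)+v(\gamma')\in Y-Y$, then as above we obtain codewords $\pi\rho$ and $\pi\rho\zeta$, which differ by $[k^2]$. So the second part of Lemma~\ref{lm9} applies, and~(\ref{eq9}) gives the second bound.

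Finally, for a short code we have $n^{\beta}\leqslant e$.
\end{proof}

\begin{theorem}
\label{thm2}
For any fixed $d\geqslant 4$, the largest short checksum code in $\Sym_n$ of minimum distance at least $d$ has size $\Theta(n!/n^{d-2})$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lm3}. For the upper bound, apply the first part of Theorem~\ref{thm1} if $d=2k$, and the second part if $d=2k+1$.
\end{proof}

The condition $d\geqslant 4$ is necessary, since the even permutations form a short checksum code of distance three and size $n!/2$.

\section{The order of $P(n,r,N)$}
\label{sec6}

Recall that $P(n,r,N)$ is the largest size of a short checksum code in $\Sym_n$ that is reconstructible from $N$ channels with at most $r$ errors each. By Lemma~\ref{lm3}, for fixed $d\geqslant 3$ we have:
\begin{equation}
P(n,r,N)=\Omega(n!/n^{d-2})\quad\text{whenever }N>N(n,d,r).\label{eq10}
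\end{equation}

\begin{theorem}
\label{thm3}
For any fixed $r\geqslant 2$ there are $c_1,c_2>0$ such that, as $n\to\infty$,
$$P(n,r,N)=
\begin{cases}
\Theta(n!/n^{2r-1}), & \text{if } N\in\{1,2\};\\
\Theta(n!/n^{2r-4}), & \text{if } c_2\leqslant N\leqslant c_1n;\\
\Theta(n!/n^{2(r-j)-3}), & \text{if } c_2n^j\leqslant N\leqslant c_1n^{j+1},\ j=1,\ldots,r-3;\\
n!, & \text{if } N\geqslant c_2n^{r-2}.
\end{cases}$$
\end{theorem}
\begin{proof}
We take $c_2$ larger than the constants implied in Lemma~\ref{lm4}. If $N\geqslant c_2n^{r-2}$, then $N>N(n,2,r)$ and the whole group $\Sym_n$ is reconstructible. This settles the last case, and also the second case when $r=2$. In the remaining cases, the lower bounds follow from Lemma~\ref{lm4} and~(\ref{eq10}) with $d=2r+1$, $d=2r-2$ and $d=2(r-j)-1$, respectively.

For the upper bounds, let $C$ be a short checksum code reconstructible from $N$ channels.

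Let $N\leqslant 2$. By Lemma~\ref{lm5} with $k=r$, two balls whose centers differ by $[(2r-1)^1]$ or by $[r^2]$ have at least two common points. So neither type occurs in $C$, and Theorem~\ref{thm1} gives $|C|=O(n!/n^{2r-1})$.

Let $r\geqslant 3$ and $N\leqslant c_1n$. By Lemma~\ref{lm5} with $k=r-1$, the type $[(2r-3)^1]$ gives $\Omega(n)$ common points. If $c_1$ is small enough, this type does not occur in $C$. The first part of Theorem~\ref{thm1} gives $|C|=O(n!/n^{2r-4})$.

Let $1\leqslant j\leqslant r-3$ and $N\leqslant c_1n^{j+1}$. Put $k=r-j-1\geqslant 2$. Since $D_{j+1}\geqslant 1$, both types in Lemma~\ref{lm5} give $\Omega(n^{j+1})$ common points. If $c_1$ is small enough, neither occurs in $C$. The second part of Theorem~\ref{thm1} gives $|C|=O(n!/n^{2k-1})$, where $2k-1=2(r-j)-3$.
\end{proof}

For two and three errors, the same argument covers every $N$. We use that two balls of radius $r$ centered at $I_n$ and at a permutation $\pi$ moving $2r$ points intersect in the products of cycles of $\pi$ of total length $r$~\cite[Lemma~8]{WK}. This gives $N(n,4,2)=N(n,6,3)=2$.

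\begin{example}
Let $r=2$. We have $N(n,2,2)=3$ by~\cite{WFK}, and the type $[3^1]$ attains this value by Lemma~\ref{lm5}. By Theorem~\ref{thm1} and~(\ref{eq10}), $P(n,2,3)=\Theta(n!/n^2)$. Thus $P(n,2,N)=\Theta(n!/n^\kappa)$, where $\kappa=3$ for $N\leqslant 2$, $\kappa=2$ for $N=3$, and $\kappa=0$ for $N\geqslant 4$.
\end{example}

\begin{example}
Let $r=3$. We have $N(n,5,3)=5$ by~\cite[Section~6]{WK}, and the type $[5^1]$ attains this value by Lemma~\ref{lm5}. If $\pi$ moves four points, then by the proof of Lemma~\ref{lm4} every element of $B_3(I_n)\cap B_3(\pi)$ permutes only these points. By inclusion and exclusion, there are $24-2\cdot 9+4=10$ such elements for the type $[2^2]$ and $24-2\cdot 9+2=8$ for $[4^1]$. Hence $N(n,4,3)=10$. If $\pi$ is a $3$-cycle, then the intersection consists of the six permutations of its points and of the cycles $(y\ \pi(y)\ x)$ with $\pi(y)\neq y$ and $\pi(x)=x$. So its size is $3n-3$.

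By Theorem~\ref{thm1} and~(\ref{eq10}), $P(n,3,N)=\Theta(n!/n^\kappa)$ with the following values of $\kappa$, where the last column is given by the even permutations:
$$\begin{array}{c|ccccc}
N & 1,2 & 3,4,5 & 6,\ldots,10 & 11,\ldots,3n-3 & \geqslant 3n-2\\ \hline
\kappa & 5 & 4 & 3 & 2 & 0
\end{array}$$
\end{example}

\section{Further discussions}
\label{sec7}

By~(\ref{eq10}), the size of a short checksum code can be increased by a factor of order $n$, compared with one channel, as soon as $N>N(n,2r,r)$. According to~\cite[Theorem~1]{WK}, this number grows as $2^r/\sqrt r$. The two examples show that for $r=2,3$ fewer channels gain only a constant factor. For larger $r$, the same conclusion would require forcing types with many cycles, such as $[2^4]$ for $r=4$, which Theorem~\ref{thm1} does not do.

\begin{open}
Let $r\geqslant 4$. Does $P(n,r,N)=O(n!/n^{2r-1})$ hold for all $N\leqslant N(n,2r,r)$?
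\end{open}

By Theorem~\ref{thm1}, the exponents in Theorems~\ref{thm2} and~\ref{thm3} change only by $o(1)$ if we allow all groups with $\ln|G|=o(n)$. Hence a family of codes improving one of these exponents by a fixed amount cannot be recognized from the sign and a checksum of $o(n)$ bits.

\begin{open}
Do the upper bounds of Theorems~\ref{thm2} and~\ref{thm3} hold for arbitrary permutation codes?
\end{open}

\end{document}
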